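# Performance Limits for Causal Discovery on the DAG-Adaptation of the Onion Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery algorithms are usually judged by their precision and recall on simulated data. Andrews and Kummerfeld (2024) proposed the DAG-adaptation of the Onion (DaO) method as a standard simulation, designed to avoid the artifacts that sorting heuristics exploit. We ask how well any algorithm can score on it.

We answer this for Gaussian data on Erdős–Rényi DAGs with $p\to\infty$ variables and average degree $1\le\alpha=o(p)$, when DaO follows the order that generated the graph, with sources moved first. With $n\sim cp\log(p/\alpha)$ samples, no algorithm with non-vanishing precision has recall above an explicit ceiling $\rho(c)$. Thresholding marginal correlations attains this ceiling for adjacencies, with precision tending to one. If $\alpha\to\infty$, pointing each edge at its endpoint of higher degree attains it for orientations too. An algorithm that never conditions on a variable is then asymptotically optimal on all four metrics of the benchmark. For $\alpha\to\infty$ we also show that the sample size needed to recover the causal order in rank correlation is $\min\{p,p^{3/2}/\alpha\}$, up to logarithmic factors.

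## 1 Introduction

Real data rarely come with a known causal graph, so causal discovery algorithms (CDAs) are compared on simulations. To interpret such a comparison, one needs to know the best possible score and what an algorithm has to do to reach it. If a heuristic with no causal content reaches it, a high score says little about causal discovery.

The DaO method of Andrews and Kummerfeld (2024) samples a correlation matrix Markov to a given directed acyclic graph (DAG), one vertex at a time. All variances equal one, and in their experiments it is less $R^2$-sortable overall than two earlier designs. They plot the adjacency and orientation precision and recall of several CDAs against the sample size $n$, and recommend DaO as a common benchmark.

This paper determines how far those curves can be improved on large Erdős–Rényi DAGs with Gaussian errors and average degree $1\le\alpha=o(p)$. Throughout, DaO follows the order that generated the graph, with sources moved first. The relevant scale is $n\sim cp\log(p/\alpha)$. When $\alpha\to\infty$, the best recall attainable with non-vanishing precision is

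$$\rho(c)=1-\mathbb E\big[(1-cg^2/2)_+^2\big],\qquad g\sim N(0,1).$$

At $c=0.1,\,1,\,10,\,100$ this is about $0.09,\,0.47,\,0.81,\,0.94$.

**Paper Organization.** The rest of this section lists the results, relates them to earlier work and explains the mechanism. Section 2 defines the simulation and collects tools. Section 3 analyzes two algorithms. Section 4 proves lower bounds for all algorithms. Section 5 studies an alternative design on the same graphs. Section 6 discusses consequences and limitations.

### 1.1 Contributions

In the setting above we prove four results.

1. No CDA with non-vanishing precision has recall above $\rho(c)$, even if it knows the causal order and has unlimited computing time (Theorem 8). For fixed $\alpha$, the ceiling is given by Equation 6.
2. Thresholding marginal correlations has adjacency precision tending to one and recall tending to $\rho(c)$. If $\alpha\to\infty$, orienting by degree gives the same limits for orientations (Theorem 5).
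3. If $\alpha\to\infty$, the sample size at which the causal order becomes recoverable in rank correlation is $\min\{p,p^{3/2}/\alpha\}$, up to logarithmic factors (Corollary 12). For $\alpha\gg\sqrt p$, the order can be recovered before any positive fraction of the edges.
4. With identically distributed coefficients of the same order of magnitude and $\alpha=o(\sqrt p)$, no CDA orients better than chance from $o(p^2/\alpha^2)$ samples (Theorem 13).

### 1.2 Previous Work

Reisach et al. (2021, 2023) showed that common simulations can be sorted by variance or by $R^2$. Herman et al. (2025) measured mild $R^2$-sortability in DaO data. Wienöbst et al. (2025) found DaO instances hard for every algorithm they tried, and suggested weak edges as one possible reason. Kugler et al. (2026) argue that removing one artifact from a benchmark installs another.

The closest work is Reisach et al. (2026). They sort variables by the number of sample correlations above a threshold, and the sorting step of our Algorithm 1 is theirs, with a different threshold. They use this count to estimate the number of *relatives* of a vertex, meaning the descendants of its ancestors. Their theorems concern the true number of relatives, and their lower bound on its sortability tends to chance level as the degree grows. On denser DaO simulations they noticed that the estimated count sorts slightly better than the true one. We prove that, as the degree grows, the estimated count sorts DaO models almost perfectly, for a reason unrelated to relatives.

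Lower bounds for learning DAGs, such as those of Ghoshal and Honorio (2017) and Gao et al. (2022), concern exact recovery in the worst case over a class. Sharp limits for partial recovery are known for sparse sequences (Abraham et al., 2024) and sparse regression (Reeves et al., 2019). Our ceiling is what the sequence model would predict. Those results do not cover DaO, where deleting one edge changes the coefficients downstream and the last vertices are strongly dependent on their parents. We know of no earlier determination of the best attainable precision and recall on DaO.

### 1.3 Why Can Degrees Orient a DaO Model?

For large $\alpha$, an edge into the vertex at position $tp$ has a correlation with variance about $1/(p(1-t))$. The strength of an edge is therefore set by its later endpoint. All vertices have about $\alpha$ neighbors, but a later vertex has stronger edges, so more of them survive a threshold.

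The asymmetry is already visible with three vertices. On the chain $1\to2\to3$, DaO gives $\mathbb ER_{12}^2=1/4$ and $\mathbb ER_{23}^2=1/3$. On the reversed chain the two values are exchanged. These DAGs have the same set of Markov correlation matrices, so DaO is not uniform with respect to any measure determined by that set alone. We analyze the DaO algorithm as stated and do not use its uniformity theorem.

## 2 Background

This section describes the graphs, the DaO method, the metrics and the information inequalities that we use.

### 2.1 Erdős–Rényi DAGs

Let $V=[p]$. The DAG $\mathcal G=(V,E)$ has $M=\alpha p/2$ edges, chosen uniformly among the pairs $i<j$ and directed $i\to j$. Vertex $j$ has parent set $S_j$, in-degree $k_j$ and total degree $d_j$. Write $\mathbf k=(k_j)$ and

$$q=\frac{\alpha}{p-1},\qquad L=\log\frac1q,\qquad t_j=\frac{j-1}{p},\qquad q_j=\frac{k_j}{j-1}\quad(q_1=0),$$

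$$m_j=2+|\{l>j:k_l>0\}|,\qquad N_j=k_j+m_j .$$

The sequence $m_j$ is non-increasing and takes distinct values on non-sources.

**Convention 1.** Limits are taken as $p\to\infty$, with $1\le\alpha=o(p)$ and $\alpha\to a\in[1,\infty]$. Limits of random quantities are in probability. We put

$$\mu(t)=\int_t^1(1-e^{-as})\,ds,$$

so $\mu(t)=1-t$ when $a=\infty$. Note that $L\to\infty$ and $qL^r\to0$ for every fixed $r$. By Markov's inequality, an $O_P$ bound on a conditional expectation of a non-negative variable passes to finer conditional expectations and to the variable itself.

**Lemma 1.**

- (a) $\mathbb E\sum_jd_j^2=O(p\alpha^2)$ and $\mathbb E\sum_jk_jq_j=O(\alpha^2)$.
- (b) $\max_jd_j=O_P(\alpha+\log p)=O_P(\alpha L)$.
- (c) $\max_j|m_j/p-\mu(t_j)|\to0$.
- (d) $\Gamma:=\sum_{j:k_j>0}1/N_j=O_P(L)$ and $\sum_jq_j/N_j=O_P(qL^2)$.

**Proof.** A hypergeometric variable is dominated in the convex order by the corresponding binomial (Hoeffding, 1963, Theorem 4). Degrees therefore obey the binomial variance and Chernoff bounds. This gives (a) and (b), since $\log p=O(\alpha L)$.

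The events $\{k_l=0\}$ are pairwise negatively correlated, and $\mathbb P(k_{\lceil sp\rceil}=0)\to e^{-as}$ for $s>0$. Chebyshev's inequality and monotonicity give (c).

The distinctness of the $m_j$ gives $\Gamma\le\log(p+1)$, which suffices if $\alpha\le\sqrt p$. Otherwise, with probability tending to one, $k_j\ge\alpha/4$ for all $j\ge p/2$. Then $N_j\ge\alpha/4+p-j$ for these $j$ and $N_j\ge p/2$ for the others, so $\Gamma=O(L)$. In the last sum, the terms $j\le p/2$ contribute $O_P(q)$, by (c) and $\mathbb Eq_j\le q$. The others contribute $O_P(qL)\Gamma$ by (b). ∎

### 2.2 The DaO Method

DaO requires a source-first order. We move the sources to the front and keep the other vertices in the order $1,\dots,p$. For a non-source $j$, DaO then draws a vector $w_j\in\mathbb R^{S_j}$ with uniform direction and $\|w_j\|^2\sim\textit{beta}(k_j/2,m_j/2)$.

We represent this draw as follows. Let $g_{ij}$, $i<j$, be independent standard normals, independent of $\mathcal G$. Given these and $\mathcal G$, let $y_j\sim\chi^2_{m_j}$ independently. Put

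$$D_j=y_j+\sum_{i\in S_j}g_{ij}^2,\qquad w_{ij}=\frac{g_{ij}}{\sqrt{D_j}}\,1_{i\in S_j},\qquad \omega_j=\frac{y_j}{D_j}.$$

With $Z$ an independent $n\times p$ standard normal matrix, the columns of the data are

$$X_j=X_{S_j}R_{S_jS_j}^{-1/2}w_j+\sqrt{\omega_j}\,Z_j, \tag{1}$$

where $R$ is the population correlation matrix. The original algorithm uses a Cholesky factor in place of the symmetric square root. The law is the same because $w_j$ is rotation invariant. We also use

$$\kappa_j=\frac{n(1-\omega_j)}{k_j\omega_j}=\frac{n}{k_jy_j}\sum_{i\in S_j}g_{ij}^2, \tag{2}$$

with $\kappa_j=0$ for sources.

Write $X_j=Zv_j$, so that $R_{ij}=\langle v_i,v_j\rangle$. For $S\subseteq V$, let $P_S$ be the orthogonal projection onto the span of $\{v_i:i\in S\}$, and let $\Delta_S=\|R_{SS}-I\|_F^2$. The vectors $f_i^S=\sum_{l\in S}(R_{SS}^{-1/2})_{il}v_l$ form an orthonormal basis of this span. Equation 1 becomes

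$$v_j=u_j+\sqrt{\omega_j}\,e_j,\qquad u_j=\sum_{i\in S_j}w_{ij}f_i^{S_j}.$$

Since $|\sqrt\lambda-1|\le|\lambda-1|$,

$$\sum_{i\in S}\|f_i^S-v_i\|^2=\|R_{SS}^{1/2}-I\|_F^2\le\Delta_S. \tag{3}$$

Given $\mathbf k$, or given $\mathbf k$ and $\boldsymbol\omega=(\omega_j)$, the pairs $(S_j,w_j)$ are independent and $S_j$ is a uniform $k_j$-subset of $[j-1]$. Averaging over $S_j$ gives

$$\mathbb E_{S_j}\Delta_{S_j}\le q_j^2\,\Delta_{[j-1]}. \tag{4}$$

### 2.3 Metrics

A CDA receives $X$ with its columns in uniformly random order. It may be randomized, and it may know $\alpha$ and the design.

We use the metrics of Andrews and Kummerfeld. Adjacency precision is the fraction of reported adjacencies that are true. Adjacency recall is the fraction of the $M$ true adjacencies that are reported. Orientation precision and recall are defined in the same way for directed edges.

An estimated order is scored by its Kendall rank correlation $\tau$ with $1<\dots<p$. This is the fraction of concordant pairs minus the fraction of discordant pairs.

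### 2.4 Information Inequalities

Write $\mathsf H$, $\mathsf I$ and $\mathsf{KL}$ for entropy, mutual information and relative entropy. We use the chain rule, the joint convexity of $\mathsf{KL}$, and the bound $\mathsf{KL}(P\|Q)\le\log\mathbb E_Q(dP/dQ)^2$. For any law $Q_W$ that depends only on side information $W$,

$$\mathsf I(\theta;X\mid W)\le\mathbb E\,\mathsf{KL}(P_{X\mid\theta,W}\,\|\,Q_W). \tag{5}$$

The next lemma uses the argument of Russo and Zou (2016).

**Lemma 2.** Orient a fixed graph with degrees $d_i$ by a uniformly random order $\pi$. Suppose that an estimator based on $X$ orients some of its edges. Let $A$ be the number oriented correctly minus the number reversed. Then

$$\mathbb E|A|\le\Big(2\,(\mathsf I(\pi;X)+\log2)\sum_id_i^2\Big)^{1/2}.$$

**Proof.** Generate $\pi$ from independent uniform variables. For a fixed partial orientation, $A$ has mean zero and changes by at most $2d_i$ with the $i$th variable. The bounded differences inequality gives $\mathbb Ee^{\lambda|A|}\le2\exp(\lambda^2\sum d_i^2/2)$. For the estimator, the Donsker–Varadhan inequality then gives $\lambda\mathbb E|A|\le\mathsf I(\pi;X)+\log2+\lambda^2\sum d_i^2/2$. Optimize over $\lambda>0$. ∎

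## 3 Methods

We first show that the marginal correlations of a DaO model are close to the $w_{ij}$. We then analyze two algorithms that rely on this.

### 3.1 Marginal Correlations of DaO Models

**Lemma 3.** $\mathbb E[\Delta_V\mid\mathbf k]=O_P(\alpha L^3)$ and $\sum_{i<j}(R_{ij}-w_{ij})^2=O_P(q\alpha L^5)$.

**Proof.** Condition on $\mathbf k$. Let $F=\mathbb E\Delta_V$ and $K=\max_jk_j$. On the span of $e_1,\dots,e_{j-1}$, the matrix $\sum_{i<j}v_iv_i^\top$ has the eigenvalues of $R_{[j-1][j-1]}$. Hence every orthogonal projection $\Pi$ of rank $r$ in this space satisfies

$$\sum_{i<j}\|\Pi v_i\|^2\le r+\sqrt{r\Delta_{[j-1]}}. \tag{$*$}$$

Since $\mathbb Ew_jw_j^\top=I/N_j$, the mean of $R_{ij}^2$ given $S_j$ and $v_1,\dots,v_{j-1}$ is $\|P_{S_j}v_i\|^2/N_j$. By $(*)$, $F\le2\Gamma(K+\sqrt{KF})$. Thus $F\le4K\Gamma+4K\Gamma^2=O_P(\alpha L^3)$.

For the second claim, fix $j$ and write $S=S_j$. We have $(R_{ij})_{i\in S}=R_{SS}^{1/2}w_j$. By (3) and (4), the parents of $j$ contribute at most $q_j^2F/N_j$ to the expected sum.

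For the non-parents, let $\Pi$ be the spectral projection of $\sum_{l\in S}v_lv_l^\top$ for the eigenvalues in $(0,1/2)$. Its rank is at most $4\Delta_S$, and $P_S\preceq2\sum_{l\in S}v_lv_l^\top+\Pi$. By $(*)$,

$$\sum_{i\in[j-1]\setminus S}\|P_Sv_i\|^2\le2\sum_{i\in[j-1]\setminus S}\sum_{l\in S}R_{il}^2+4\Delta_S+2\sqrt{\Delta_S\Delta_{[j-1]}}.$$

The right side has mean at most $(2q_j+4q_j^2+2q_j)F$. The whole expected sum is therefore at most $9F\sum_jq_j/N_j$, and Lemma 1(d) finishes the proof. ∎

### 3.2 Thresholding and Orienting by Degree

DaO variables have mean zero and variance one, so we estimate $R$ by $\hat R=X^\top X/n$.

> **Algorithm 1:** `Threshold-and-Point`$(X,\alpha)$
>
> 1. Join $i$ and $j$ if $n\hat R_{ij}^2>2(L+\sqrt L)$.
> 2. Sort the vertices by increasing degree in this graph, breaking ties at random.
> 3. Direct every edge along that order.

For $g\sim N(0,1)$ and $c\ge0$, define

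$$\psi_c(t)=\mathbb P\big(cg^2>2\mu(t)\big),\qquad\rho(c)=\int_0^12t\,\psi_c(t)\,dt. \tag{6}$$

The function $\rho$ is continuous and $\rho(0)=0$. For $a=\infty$ it equals the formula in Section 1. When $n/(pL)\to c$, we compare an observed and an ideal score for each pair $i<j$:

$$\hat x_{ij}=\frac{n\hat R_{ij}^2}{2L},\qquad x_{ij}=\frac{cg_{ij}^2}{2\mu(t_j)}.$$

**Lemma 4.** Let $n/(pL)\to c\in(0,\infty)$.

- (a) For each $\delta>0$, only $o_P(M)$ edges have $|\hat x_e-x_e|>\delta$.
- (b) For each $s>0$, the fraction of edges with $x_e>s$ tends to $\rho(c/s)$.
- (c) If $s=s_p\le2$ is bounded away from zero, the number of non-adjacent pairs with $\hat x_{ij}\ge s$ is $O_P(Mq^{s-1})+o_P(M)$.

**Proof.** (a) Choose an edge $(i,j)$ uniformly. Then $g_{ij}$ is standard normal and $t_j$ has limiting density $2t$, so $1/\mu(t_j)=O_P(1)$. We have $\mathbb E\,p(\hat R_{ij}-R_{ij})^2\le2p/n\to0$. Lemma 3 gives $p(R_{ij}-w_{ij})^2=O_P(qL^5)$. Given $\mathcal G$, $D_j$ is $\chi^2_{N_j}$, so $D_j/p-\mu(t_j)\to0$ by Lemma 1. Hence $\hat x_{ij}-x_{ij}\to0$.

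(b) The count is a sum of indicators with non-positive covariances, and its mean is $M(\rho(c/s)+o(1))$.

(c) By Lemma 3, only $O_P(pq\alpha L^7)=o_P(M)$ non-adjacent pairs have $|R_{ij}|>1/(L\sqrt p)$. For any other non-adjacent pair, $\hat x_{ij}\ge s$ requires

$$|\hat R_{ij}-R_{ij}|\ge z:=\sqrt{2sL/n}-1/(L\sqrt p).$$

Here $z=O(p^{-1/2})$ and $nz^2/2=sL-O(1)$. A product of standard normals with correlation $r$ has the law of $\frac{1+r}2\zeta_1^2-\frac{1-r}2\zeta_2^2$, with $\zeta_1,\zeta_2$ independent standard normals. Bernstein's inequality therefore bounds the probability, given $R$, by

$$2\exp\Big(-\frac{nz^2}{2(1+R_{ij}^2+2z)}\Big)=O(q^s).$$

There are $M/q$ pairs in all. ∎

**Theorem 5.** Let $n/(pL)\to c\in(0,\infty)$. The adjacency precision of Algorithm 1 tends to $1$ and its adjacency recall tends to $\rho(c)$. If $\alpha\to\infty$, its orientation precision tends to $1$, its orientation recall tends to $\rho(c)$, and its order has $\tau\to1$.

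**Proof.** Let $\hat E$ be the graph of step 1, and let $E^*=\{e\in E:x_e>1\}$. Apply Lemma 4, with $s=1+L^{-1/2}$ in part (c), so that $q^{s-1}=e^{-\sqrt L}$. Since $\rho$ is continuous, $|\hat E\triangle E^*|=o_P(M)$ and $|E^*|/M\to\rho(c)$. This proves the first claim.

Now let $\alpha\to\infty$. The degree of $j$ in $E^*$ has variance at most $\alpha$. Uniformly in $j$, its mean is $\alpha(h(t_j)+o(1))$, where

$$h(t)=\int_0^1\psi_c(\max\{s,t\})\,ds.$$

The degrees $\hat d_j$ in $\hat E$ therefore satisfy $p^{-1}\sum_j|\hat d_j/\alpha-h(t_j)|\to0$.

The function $h$ is continuous and strictly increasing, because $\psi_c$ is. Fix $\eta>0$. Outside a set $B$ of $o_P(p)$ vertices, all pairs with $j-i\ge\eta p$ are thus sorted correctly. Since $\eta$ is arbitrary, $\tau\to1$.

At most $(|B|\sum_jd_j^2)^{1/2}=o_P(M)$ edges meet $B$, and the expected number of edges with $j-i<\eta p$ is $O(\eta M)$. Hence only $o_P(M)$ true edges are reversed. ∎

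### 3.3 Sorting with Fewer Samples than Variables

In denser graphs, the total strength of the edges at a vertex can be estimated without finding them.

> **Algorithm 2:** `Square-Sort`$(X)$
>
> 1. Compute $\hat R'$ and $\hat R''$ from two disjoint sets of $n'=\lfloor n/2\rfloor$ samples.
> 2. Sort the vertices by increasing $\hat s_j=\sum_{i\ne j}\hat R'_{ij}\hat R''_{ij}$.

**Theorem 6.** If $\alpha/\sqrt p\to\infty$ and $n\alpha/p^{3/2}\to\infty$, then the order from Algorithm 2 has $\tau\to1$.

**Proof.** We approximate $\hat s_j$ to within $o(q)$ in three steps.

*Sampling error.* Let $r=(R_{ij})_{i\neq j}$ and $s_j=\|r\|^2$. Let $R_{-j}$ be $R$ without row and column $j$. Given $R$, each half of the data estimates $r$ without bias and with covariance $C=(R_{-j}+rr^\top)/n'\preceq2R_{-j}/n'$. So $\hat s_j$ has mean $s_j$ and variance

$$\|C\|_F^2+2r^\top Cr\le\frac{4(p+\Delta_V)}{n'^2}+\frac{4(1+\sqrt{\Delta_V})s_j}{n'}.$$

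We have $\sum_js_j=\Delta_V=O_P(\alpha L^3)$ and $\sqrt p/n=o(q)$. The average of these variances over $j$ is thus $O_P(p/n^2+q^{3/2}L^{9/2}\sqrt p/n)=o_P(q^2)$.

*Replacing $R$.* Let $b_j=p-j+1+q(j-1)$, which is at least $\alpha$. With probability tending to one, no source lies beyond position $p^{2/3}$, and $k_j-q(j-1)=O(\sqrt{\alpha\log p})$ for all $j$. Chi-squared tail bounds then give $\max_j|D_j/b_j-1|=O_P(p^{-1/5})$.

Let $\tilde w_{ij}=1_{i\in S_j}\,g_{ij}/\sqrt{b_j}$, and let $\tilde s_j$ be the sum of $\tilde w_e^2$ over the edges at $j$. By Lemma 3,

$$\sum_{i<j}(R_{ij}-\tilde w_{ij})^2=O_P\big(\alpha(qL^5+p^{-2/5}L^3)\big).$$

The Cauchy–Schwarz inequality gives $p^{-1}\sum_j|s_j-\tilde s_j|=O_P\big(q(qL^8+p^{-2/5}L^6)^{1/2}\big)=o_P(q)$.

*The profile.* Fix $\epsilon>0$, and put $\Lambda=\sum_l1/b_l$. Uniformly in $j\le(1-\epsilon)p$,

$$\mathbb E\tilde s_j=q\Big(\frac{j-1}{b_j}+\sum_{l>j}\frac1{b_l}\Big)=q\big(\Lambda+\phi(t_j)+o(1)\big),\qquad\phi(t)=\frac t{1-t}+\log(1-t).$$

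The summands of $\tilde s_j$ have non-positive covariances, so

$$\operatorname{Var}\tilde s_j\le3q\Big(\frac{j-1}{b_j^2}+\sum_{l>j}\frac1{b_l^2}\Big)=O(q/\alpha)=o(q^2).$$

Thus, for any $\delta>0$, all but $o_P(p)$ of these vertices have $|\hat s_j/q-\Lambda-\phi(t_j)|\le\delta$. Since $\phi'(t)=t/(1-t)^2$, the function $\phi$ is strictly increasing. Letting $\delta\to0$ and then $\epsilon\to0$ proves the theorem. ∎

## 4 Evaluation of the Best Possible Performance

This section bounds the performance of every algorithm, first for edges and then for the order.

### 4.1 The Ceiling on Recall

Locating an edge costs $L$ nats. We show that the whole data set pays at most $L\min\{x_e,1\}$ per edge toward this cost, to leading order. The marginal correlations already pay that much, so no information remains with which to find the edges that have $x_e<1$.

The first step uses a two-part code in the manner of Barron and Cover (1991), built from the $g$-prior of Zellner (1986). In this subsection the columns of $X$ are in the true order, which can only help a CDA.

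**Lemma 7.** Let $n/(pL)\to c\in(0,\infty)$ and $W=(\mathbf k,\boldsymbol\omega)$. Then

$$\mathsf H(\mathcal G\mid X,W)\ge L\,\mathbb E\sum_{e\in E}(1-x_e)_+-o(ML).$$

**Proof.** Given $\mathbf k$, the vector $\boldsymbol\omega$ is independent of $\mathcal G$. Also $\mathbf k$ takes at most $2^{M+p}$ values. So $\mathsf H(\mathcal G\mid W)\ge\log\binom{M/q}{M}-O(M)\ge ML-O(M)$. It remains to prove

$$\mathsf I(\mathcal G;X\mid W)\le L\,\mathbb E\sum_{e\in E}\min\{x_e,1\}+o(ML). \tag{7}$$

For a set $T$ of pairs, let $T_j=\{i<j:(i,j)\in T\}$. Let $\Pi_j$ project $\mathbb R^n$ onto the span of $\{X_i:i\in T_j\}$. Let $Q_T$ draw the columns in turn, with $X_j\sim N(0,\omega_j(I+\kappa_j\Pi_j))$. Let $Q_W=\sum_T\nu(T)Q_T$, where $\nu$ includes each pair independently with probability $q$.

Write $\theta=(\mathcal G,g,y)$ for all the parameters. Since $Q_W\ge\nu(T)Q_T$, every $T$ satisfies

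$$\mathsf{KL}(P_\theta\|Q_W)\le|T|L+2M+\mathsf{KL}(P_\theta\|Q_T). \tag{8}$$

Fix $\epsilon>0$ and choose $T=\{(i,j)\in E:x_{ij}>1\text{ or }m_j<\epsilon p\}$. At most $\epsilon p$ non-sources have $m_j<\epsilon p$. By Lemma 1(a) and Cauchy–Schwarz,

$$\mathbb E|T|\le\mathbb E|\{e\in E:x_e>1\}|+O(\sqrt\epsilon M).$$

Under $P_\theta$, column $j$ given the earlier columns is $N(Zu_j,\omega_jI)$, and $\mathbb E\|Zu_j\|^2=n(1-\omega_j)$. By the formula for Gaussian relative entropy, its term in the chain rule for $\mathsf{KL}(P_\theta\|Q_T)$ is at most

$$\frac{k_j}2\big(\log(1+\kappa_j)+1\big)+\frac1{2\omega_j}\mathbb E_Z\|(I-\Pi_j)Zu_j\|^2. \tag{9}$$

*The first term of (9).* By (2) and Jensen's inequality, $\mathbb E[\log(1+\kappa_j)\mid\mathbf k]\le\log(1+n/m_j)+O(1)$. Also $\sum_{m\le p+1}\log^2(1+n/m)=O(p\log^2L)$. By Cauchy–Schwarz, these terms have expected sum $O(M\log L)=o(ML)$.

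*The second term of (9).* It vanishes if $m_j<\epsilon p$, because then $T_j=S_j$. Otherwise, subtract from $Zu_j$ the vector $\sum_{i\in T_j}w_{ij}X_i$, which lies in the range of $\Pi_j$. Writing $f_i=f_i^{S_j}$, the term is at most

$$\frac n{2y_j}\Big\|\sum_{i\in S_j\setminus T_j}g_{ij}f_i+\sum_{i\in T_j}g_{ij}(f_i-v_i)\Big\|^2.$$

The set $T_j$ does not depend on the signs of the $g_{ij}$, so the cross terms have mean zero. By (3), the mean given $\mathcal G$ is at most

$$\frac n{2(m_j-2)}\,\mathbb E\Big[\sum_{i\in S_j\setminus T_j}g_{ij}^2+\Delta_{S_j}\,\Big|\,\mathcal G\Big].$$

For $i<l<j$ we have $\mathbb E[R_{il}^2\mid\mathcal G]\le1/N_l\le1/(\epsilon p)$. Hence $\mathbb E[\Delta_{S_j}\mid\mathcal G]\le k_j^2/(\epsilon p)$, and these parts have expected sum $O(L\alpha^2)=o(ML)$.

In the remaining parts $x_{ij}\le1$, and

$$\frac{ng_{ij}^2}{2(m_j-2)}=Lx_{ij}\cdot\frac{n\mu(t_j)}{cL(m_j-2)}.$$

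Over the $j$ with $m_j\ge\epsilon p$, the last factor is bounded and tends to one uniformly, by Lemma 1(c). The expected sum is therefore at most $L\,\mathbb E\sum_{e\in E}x_e1_{x_e\le1}+o(ML)$.

Substituting in (8) and (5), and letting $\epsilon\to0$, proves (7). ∎

**Theorem 8.** Let $n/(pL)\to c\in[0,\infty)$. For every CDA and every $\delta>0$,

$$\mathbb P\big(\text{precision}\ge\delta\text{ and recall}\ge\rho(c)+\delta\big)\to0.$$

This holds for both adjacencies and orientations, even if the CDA is given the true order.

**Proof.** A CDA can discard samples, so it suffices to treat $c>0$. Let $\hat E$ be the set of pairs reported as adjacent or, for orientations, reported with a direction. Precision at least $\delta$ forces $|\hat E|\le M/\delta$, so replace $\hat E$ by the empty set whenever it is larger. We must show that $|E\cap\hat E|\le(\rho(c)+o_P(1))M$.

Fix an integer $J$. Partition all pairs into the classes

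$$C_J=\hat E\cup\{e:\hat x_e\ge1\},\qquad C_l=\{e\notin\hat E:l/J\le\hat x_e<(l+1)/J\}\quad(0\le l<J).$$

By Lemma 4(c), with probability tending to one, $|C_l|\le LMq^{l/J-1}$ for every $l$.

The classes are determined by $X$ and the CDA's independent random seed. Describe $\mathcal G$ by the counts $M_l=|E\cap C_l|$, followed by the subsets $E\cap C_l$. This gives

$$\mathsf H(\mathcal G\mid X,W)\le(J+1)\log(M+1)+\mathbb E\sum_l\log\binom{|C_l|}{M_l}.$$

The sum is always at most $\log\binom{M/q}M\le M(L+1)$. On the event above,

$$\log\binom{|C_l|}{M_l}\le M_l\log\frac{|C_l|}M+M\le M_l\big((1-l/J)L+\log L\big)+M.$$

Using Lemma 4(a) to replace $\hat x_e$ by $x_e$, we obtain

$$\mathsf H(\mathcal G\mid X,W)\le L\,\mathbb E\sum_{e\in E\setminus\hat E}(1-x_e)_++\frac{ML}J+o(ML).$$

Compare this with Lemma 7 and let $J\to\infty$. It follows that $\mathbb E\sum_{e\in E\cap\hat E}(1-x_e)_+=o(M)$.

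So for each $\eta\in(0,1)$, only $o_P(M)$ edges in $E\cap\hat E$ have $x_e\le1-\eta$. By Lemma 4(b), $|E\cap\hat E|/M\le\rho(c/(1-\eta))+o_P(1)$. Let $\eta\to0$. ∎

### 4.2 The Sample Size Needed for the Order

We compare the data, one column at a time, with a law that ignores the order of most vertices. Bubeck and Ganguly (2018) use the chain rule in this way for Wishart matrices. Early columns are compared with pure noise. The last columns depend too strongly on their parents for that, so they need a different comparison.

In the next two lemmas, fix $\mathbf k$, $\boldsymbol\omega$, a non-source $j$ and $v_1,\dots,v_{j-1}$. We drop the index $j$ from $S$, $k$, $w$, $u$, $\omega$ and $\kappa$. The vector $w$ is uniform on a sphere of radius $\sqrt{1-\omega}$.

**Lemma 9.** Suppose that $\kappa\le1/4$ and $R_{il}^2\le\gamma$ for all $i<l<j$. Let $P$ be the law of $X_j$ given $X_{[j-1]}$, with $S$ and $w$ averaged out. Then

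$$\mathbb E\,\mathsf{KL}\big(P\,\|\,N(0,I_n)\big)\le256\,\kappa^2(kq_j+k^2\gamma).$$

**Proof.** We use the second moment method (Ingster and Suslina, 2003). The matrices $X_{[j-1]}$ and $Z_{[j-1]}$ determine each other. Given $u$, the rows of $(Z_{[j-1]},X_j)$ are independent $N(0,I+A_u)$, where $A_u=ue_j^\top+e_ju^\top$.

Let $(S',u')$ be an independent copy of $(S,u)$, and let $\xi=\langle u,u'\rangle$. Under the standard normal law, the product of the two likelihood ratios for one row has mean $\det(I-A_uA_{u'})^{-1/2}=(1-\xi)^{-1}$. The quantity to be bounded is therefore at most $\log\mathbb E(1-\xi)^{-n}$.

Condition on $S$ and $S'$. The variable $z=\operatorname{artanh}\xi$ is symmetric. It satisfies $|z|\le|\xi|/\omega$, because $|\xi|\le1-\omega$. Hence

$$\mathbb E(1-\xi)^{-n}=\mathbb E[\cosh^n(z)\cosh(nz)]\le\mathbb E\cosh(2nz)\le\mathbb E\cosh(2n\xi/\omega).$$

Here $2n\xi/\omega$ is $2\kappa k$ times the inner product of independent uniform unit vectors in the ranges of $P_S$ and $P_{S'}$. Let $\zeta\sim N(0,P_S)$ and $\zeta'\sim N(0,P_{S'})$ be independent. Since $\mathbb E\|\zeta\|^{2r}\ge k^r$, comparing even moments gives

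$$\mathbb E\cosh(2n\xi/\omega)\le\mathbb Ee^{2\kappa\langle\zeta,\zeta'\rangle}=\det(I-4\kappa^2P_SP_{S'}P_S)^{-1/2}\le\exp\big(4\kappa^2\|P_SP_{S'}\|_F^2\big).$$

Let $U=S\cup S'$, and let $\tilde P_S$ project onto the span of $\{f_i^U:i\in S\}$. By (3),

$$\|P_S-\tilde P_S\|_F^2=2\sum_{i\in S}\|(I-P_S)f_i^U\|^2\le2\Delta_U.$$

The same holds for $S'$, and $\|\tilde P_S\tilde P_{S'}\|_F^2=|S\cap S'|$. Therefore

$$\|P_SP_{S'}\|_F^2\le2|S\cap S'|+16\Delta_U\le2|S\cap S'|+64k^2\gamma.$$

Finally, $|S\cap S'|$ is hypergeometric with mean $kq_j$. So $\log\mathbb Ee^{8\kappa^2|S\cap S'|}\le(e^{8\kappa^2}-1)kq_j\le16\kappa^2kq_j$. ∎

**Lemma 10.** Fix $S$ as well. Given $X_{[j-1]}$, let $P$ be the law of $X_j$ and let $Q$ be the law of $X_Sw+\sqrt\omega Z_j$, both with $w$ averaged out. Then $\mathbb E\,\mathsf{KL}(P\|Q)\le n\kappa\Delta_S/k$.

**Proof.** If $k=1$ then $P=Q$, so let $k\ge2$. The matrix $Y=X_SR_{SS}^{-1/2}$ is standard normal, and $X_j=Yw+\sqrt\omega Z_j$. The law $Q$ is unchanged if $X_S$ is replaced by $X_SO$, for an orthogonal $O$ that may depend on $X_S$. By convexity,

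$$\mathsf{KL}(P\|Q)\le\frac{\mathbb E_w\|(Y-X_SO)w\|^2}{2\omega}=\frac\kappa{2n}\|Y-X_SO\|_F^2.$$

It suffices to choose $O$ with $\mathbb E\|Y-X_SO\|_F^2\le2n^2\Delta_S/k$. If $n>k$, take $O=I$, which gives at most $n\Delta_S$ by (3).

If $n\le k$, write $Y=\Psi^{1/2}\Phi$ with $\Psi=YY^\top$. Then $\Phi$ has uniformly distributed orthonormal rows and is independent of $\Psi$, and $\mathbb E\Psi=kI$. The matrices $\Phi R_{SS}^{1/2}$ and $(\Phi R_{SS}\Phi^\top)^{1/2}\Phi$ have the same row Gram matrix, so some $O$ carries the first to the second. For this $O$,

$$\mathbb E\|Y-X_SO\|_F^2=k\,\mathbb E\|I-(\Phi R_{SS}\Phi^\top)^{1/2}\|_F^2\le k\,\mathbb E\|\Phi(R_{SS}-I)\Phi^\top\|_F^2.$$

Because $R_{SS}-I$ has trace zero, the diagonal entries of the last matrix have second moment $2\Delta_S/(k(k+2))$. Its off-diagonal entries have second moment $\Delta_S/((k-1)(k+2))$. Both are at most $2\Delta_S/k^2$, and there are $n^2$ entries. ∎

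Put $n^*=\min\{p,p^{3/2}/\alpha\}$.

**Theorem 11.** If $n\le n^*/\log^3p$, then every estimator of the order has $\tau\to0$.

**Proof.** Fix $\epsilon\in(0,1/2)$. Call $j$ *early* if $j\le(1-\epsilon)p$, and *late* otherwise. The *label* of a vertex is its column number in the shuffled data.

Condition on $(\mathbf k,\boldsymbol\omega)$. Let $W$ record the label of each late vertex and the set of labels of its parents. Parent sets are uniform, so given $W$ the order $\pi$ of the early labels is uniform.

Let $Q_W$ make the early columns independent standard normal and draw each late column from the law $Q$ of Lemma 10. This law does not depend on $\pi$. Apply (5) and the chain rule in the true order. By convexity, conditioning the $j$th term on $v_1,\dots,v_{j-1}$ can only increase it. Sources contribute nothing.

Let $\gamma$ be the largest squared correlation between two early vertices. If $\kappa_j\le1/4$ for all early $j$, then Lemmas 9 and 10 and (4) give

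$$\mathsf I(\pi;X\mid W)\le256\sum_{j\text{ early}}\kappa_j^2\big(k_jq_j+k_j^2\,\mathbb E[\gamma\mid\mathbf k,\boldsymbol\omega]\big)+\sum_{j\text{ late}}\frac{n\kappa_jk_j}{(j-1)^2}\,\mathbb E[\Delta_V\mid\mathbf k,\boldsymbol\omega].$$

We bound the right side in probability over $(\mathbf k,\boldsymbol\omega)$.

*Early vertices.* By Lemma 1(c), both $1/N_j$ and $1/y_j$ are $O_P(1/p)$, uniformly over early $j$. So (2) gives $\max_{j\text{ early}}\kappa_j=O_P(n\log p/p)\to0$. Given $\mathcal G$ and the earlier vertices, $R_{il}$ is a coordinate of a uniform unit vector in $\mathbb R^{N_l}$, multiplied by a factor of at most one. Thus $\mathbb P(R_{il}^2>s\mid\mathcal G)\le2e^{-N_ls/2}$, and $\mathbb E[\gamma\mid\mathbf k]=O_P(\log p/p)$. By Lemma 1(a), the first sum is $O_P(n^2q^2\log^3p)$.

*Late vertices.* A non-source with $m_j\ge3$ has $\mathbb E[\kappa_j\mid\mathbf k]=n/(m_j-2)$. The one non-source with $m_j=2$ has $\kappa_j=O_P(n)$. Hence $\sum_j\kappa_j=O_P(n\log p)$. By Lemmas 1(b) and 3, the second sum is $O_P(n^2q^2L^4\log p)$.

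Since $n^2q^2=O(p/\log^6p)$ and $L\le\log p$, the information is $o_P(p)$. Apply Lemma 2, given $W$, to the complete graph on the early labels. Among early pairs, the numbers of concordant and discordant pairs differ by $o_P(p^2)$. The other pairs form a fraction of at most $2\epsilon+o(1)$, and $\epsilon$ is arbitrary. ∎

**Corollary 12.** Let $\alpha\to\infty$. A polynomial-time algorithm achieves $\tau\to1$ if $n\ge n^*\log^2p$. Every algorithm has $\tau\to0$ if $n\le n^*/\log^3p$.

**Proof.** If $\alpha\ge\sqrt p\log p$, apply Theorem 6. Otherwise $n\ge p\log p$, and Theorem 5 applies to the first $\lfloor pL\rfloor$ samples. The second claim is Theorem 11. ∎

For example, when $\alpha=p^{0.9}$ the order takes $p^{0.6+o(1)}$ samples. By Theorem 8, a positive fraction of the edges at non-vanishing precision takes of order $p\log p$.

## 5 An Alternative Simulation

One might attribute the orientations in Theorem 5 to the shape of Erdős–Rényi DAGs. To test this, keep the graph and give every edge a coefficient with the same law:

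$$X_j=p^{-1/2}\sum_{i\in S_j}g_{ij}X_i+Z_j. \tag{10}$$

These coefficients have the same order of magnitude as typical DaO coefficients.

**Theorem 13.** Under (10), let $\alpha=o(\sqrt p)$ and $n=o(p^2/\alpha^2)$. For every CDA and every $\delta>0$,

$$\mathbb P\big(\text{orientation recall}\ge\delta\text{ and orientation precision}\ge\tfrac12+\delta\big)\to0.$$

This holds even if the CDA is given the skeleton and the coefficient on each edge.

**Proof.** Let $W$ be the labelled skeleton with its coefficients. It is independent of the order $\pi$. With $B$ the coefficient matrix, the precision matrix is $\Theta=\Theta_0+B^\top B$, where $\Theta_0=I-B-B^\top$ depends only on $W$. The absolute row sums of $B+B^\top$ are uniformly $O_P((\alpha+\log p)/\sqrt p)$. So $\Theta_0\succeq I/2$ with probability tending to one.

On this event, let $\lambda_i\ge0$ be the eigenvalues of $\Theta_0^{-1/2}B^\top B\,\Theta_0^{-1/2}$. Then

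$$\mathsf{KL}\big(N(0,\Theta^{-1})\|N(0,\Theta_0^{-1})\big)=\frac12\sum_i\Big(\log(1+\lambda_i)-\frac{\lambda_i}{1+\lambda_i}\Big)\le\frac14\sum_i\lambda_i^2\le\|B^\top B\|_F^2.$$

Moreover,

$$p^2\,\mathbb E\big[\|B^\top B\|_F^2\mid\mathcal G\big]=\sum_jk_j(k_j+2)+\sum_{j\ne l}|S_j\cap S_l|\le4\sum_jd_j^2.$$

By (5) and Lemma 1(a), the information between $\pi$ and $X$ at the realized value of $W$ is $O_P(n\alpha^2/p)=o_P(p)$. Lemma 2, applied to the skeleton, gives $A=o_P(M)$. The event in the theorem would force $A\ge2\delta^2M$. ∎

## 6 Discussion

On large sparse Erdős–Rényi DAGs with Gaussian errors, the precision and recall curves of the DaO benchmark can be improved up to precision one and recall $\rho(c)$ for adjacencies, and no further. When the average degree grows, the same is true for orientations. Marginal correlations and a degree count are enough to reach these limits.

### 6.1 Insights into the Results of Previous Simulations

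Low recall on large DaO simulations need not be a failure of the algorithms. With $n=o(p\log(p/\alpha))$, every CDA has vanishing precision or vanishing recall. This supports the weak-edge explanation of Wienöbst et al. (2025).

High orientation precision need not be evidence of causal reasoning. Suppose that $\alpha\to\infty$, $\alpha^2\log p=o(p)$ and $n\sim cp\log(p/\alpha)$. Algorithm 1 then orients almost every edge it finds correctly on DaO data. On the same graphs under (10), no algorithm does better than chance. In this range the ability to orient comes from how DaO assigns strengths to edges. Algorithm 1 is cheap, and we suggest reporting it as a baseline in DaO studies.

### 6.2 Limitations

The theorems are asymptotic, and some error terms decay slowly. We ran no experiments and make no numerical claim for graphs with 20 or 100 variables. The lower bounds need Gaussian errors, so they do not cover the non-Gaussian runs of DirectLiNGAM in Andrews and Kummerfeld (2024). For fixed $\alpha$, the ceiling holds for orientations, but we prove that it is attained only for adjacencies. We treat one natural source-first order, and we do not treat scale-free graphs or graphs of constant density. The two bounds in Corollary 12 differ by a factor of $\log^5p$.

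### 6.3 Future Directions

1. Determine the best orientation precision for fixed $\alpha$.
2. Remove the logarithmic gap in Corollary 12.
3. Find the ceiling for scale-free DAGs.
4. Determine how the order becomes hidden as the density approaches one. On the complete DAG, DaO is the original Onion method and reveals nothing about the order.
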